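\documentclass[10pt,oneside,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[top=0.8in,bottom=0.8in,left=1in,right=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=0pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\kopt}{\kappa^{\star}}
\newcommand{\kLL}{\kappa_{\mathrm{LL}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\supp}{supp}
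\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\minimize}{minimize}

\title{Best-Conditioned Penalties for Complementarity Constraints\\
and the Lasry--Lions Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well conditioned a smooth penalty for a nonconvex set can be, and
how close the Lasry--Lions double envelope of the indicator function comes to
the optimum. The condition number is the Lipschitz modulus of the gradient
divided by the Polyak--\L{}ojasiewicz (PL) constant. Its least value is $3$
for complementarity over any closed convex cone other than a subspace, $2m-1$
for vertical complementarity of $m$ variables, and $2s+1$ for sparsity or rank
at most $s$. The envelope attains these values for ordinary and vertical
complementarity, sparsity and rank. For an arbitrary closed set, we bound the
condition number of the envelope sharply in terms of the optimal one. The
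bound is finite precisely when the latter is below $3$. For graphs of maximal
monotone operators, the worst condition number of the envelope is exactly
$4/\sin^2(\pi/\sqrt2)-1$. It satisfies a PL inequality for all graphs of
$\Lambda$-Lipschitz mappings if and only if $\Lambda<\sqrt3$.
\end{abstract}

\section{Introduction}

This paper concerns penalty functions for problems of the form
\begin{equation}\label{eq:problem}
  \minimize_{x}\ f(x)\quad\text{subject to}\quad F(x)\in S,
\end{equation}
where $f$ and $F$ are smooth and $S$ is closed but not convex. The leading
example is a mathematical program with complementarity constraints (CCs), in
which
\[
  S=D^p\quad\text{with}\quad D\coloneqq\{z\in\R^2_+\mid z_1z_2=0\}.
\]
A penalty method replaces~\eqref{eq:problem} by the minimization of
$f+\frac1\lambda\varphi\circ F$, where $\varphi\geq0$ vanishes exactly on $S$.

Two properties of $\varphi$ matter to a first-order solver: an $L$-Lipschitz
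gradient, and the Polyak--\L{}ojasiewicz (PL) inequality
$\frac12\|\nabla\varphi\|^2\geq\sigma\varphi$. Under both, a gradient step with
step-size $1/L$ multiplies $\varphi$ by at most $1-1/\kappa$, where
$\kappa=L/\sigma$ is the condition number~\cite{KNS}. For convex $S$, the
squared distance has $\kappa=1$. For nonconvex $S$, it still satisfies a
nonsmooth PL inequality~\cite{Garrigos}, but is not differentiable. Too much
smoothness is not possible either. The minimizers of a $C^2$ PL function form a
smooth manifold~\cite{RB}, which excludes $D$; see~\cite{BCR} for the global
theory of smooth PL functions. The natural class is therefore that of functions
with a Lipschitz gradient. Such merit functions for CCs have a long history, a
classical one being the implicit Lagrangian~\cite{MS}.

Recently, Wang, Themelis, Markovsky and Patrinos~\cite{WTMP} proposed to use
the Lasry--Lions (LL) double envelope~\cite{LL} of the indicator function of
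$D$. They computed it and found that it has both properties. Their
Proposition~3.6 gives $\kappa\leq3$ when the ratio of the two envelope
parameters is $1/2$. The envelope for vertical CCs was subsequently computed
in~\cite{WTP}. Since the construction makes sense for every closed set, a
question arises which does not seem to have been considered:
\emph{what is the least condition number among all penalties for a given set,
and how much is lost by using the LL envelope?}

The closest geometric work concerns the generalized gradient of the distance
function~\cite{CCL}, and Michael's paraconvex sets~\cite{Michael}. For the
latter, Repov\v{s} and Semenov studied graphs of real-valued
functions~\cite{RS95} and retractions whose displacement is bounded by a
multiple of the distance~\cite{RS08}. Those results deduce topological
properties from a bound on nonconvexity. Our lower bounds go the other way:
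they use a retraction to bound the nonconvexity.

\subsection{Contribution}

Let $\kopt(S)$ be the least condition number of a penalty for $S$, and let
$\kLL(S)$ be the least condition number of an LL envelope of its indicator
function. Our main general result is that, for every closed set with
$\kopt(S)<3$,
\begin{equation}\label{eq:main}
  \kopt(S)\leq\kLL(S)\leq1+\frac{16(\kopt(S)-1)}{(3-\kopt(S))^2}.
\end{equation}
Circular arcs attain the upper bound, and a semicircle has $\kopt=3$ and
$\kLL=\infty$ (Theorems~\ref{thm:compare} and~\ref{thm:arcs}). Second, we find
$\kopt$ for the standard disjunctive constraints and for rank constraints, and
prove that the envelope is optimal for them (Theorems~\ref{thm:coordinate}
and~\ref{thm:rank}). Third, we show that all nontrivial conic CCs, including
semidefinite ones, lie exactly at the threshold $\kopt=3$, and we give an
optimal penalty (Theorem~\ref{thm:conic}). Finally, we determine the worst case
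of the envelope over Lipschitz graphs and over maximal monotone graphs
(Theorem~\ref{thm:graph} and Corollary~\ref{cor:monotone}). The values are
collected below. None depends on the ambient dimension.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Set & $\kopt$ & $\kLL$\\
\hline
CCs, switching and vanishing constraints & $3$ & $3$\\
Vertical CC in $m$ variables & $2m-1$ & $2m-1$\\
Sparsity or rank at most $s$ & $2s+1$ & $2s+1$\\
Conic CCs & $3$ & $\leq4/\sin^2(\pi/\sqrt2)-1$\\
Maximal monotone graphs (worst case) & $3$ &
  $4/\sin^2(\pi/\sqrt2)-1\approx5.318$\\
Semicircle & $3$ & $\infty$\\
\hline
\end{tabular}
\end{center}

\subsection{Notation}

Throughout, $S$ is a nonempty closed subset of $\R^n$ with $S\neq\R^n$. Its
indicator function, distance function and set-valued projection are $\delta_S$,
$d_S$ and $\Pi_S$. Norms are Euclidean (Frobenius for matrices), and
$j\coloneqq\frac12\|\cdot\|^2$. The conjugate of $h$ is $h^*$, and its Moreau
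envelope is $\env_th(z)\coloneqq\inf_w\{h(w)+\frac1tj(z-w)\}$. If $h+j$ is
convex, we write $\partial h(w)\coloneqq\partial(h+j)(w)-w$. The normal cone
mapping of a convex set $C$ is $N_C$. Set convergence $S^\nu\to S$ means that
$d_{S^\nu}\to d_S$ pointwise. For an index set $I$, the vector $z_I$ agrees
with $z$ on $I$ and is zero elsewhere. Lower semicontinuous is abbreviated lsc,
and $\inf\emptyset=1/0=\infty$.

\section{Preliminaries and Supporting Results}

We first define the class of penalties. We then show that all the constants
that can be achieved for $S$ are governed by a single number $\omega(S)$.

\subsection{Smooth Penalties}

It is useful to keep the lower and upper curvature bounds separate.

\begin{definition}[Penalty]
For $\ell,L,\sigma>0$, the class $\Pen_S(\ell,L,\sigma)$ consists of the
differentiable functions $\varphi:\R^n\to\R_+$ such that $\varphi^{-1}(0)=S$,
both $\varphi+\ell j$ and $Lj-\varphi$ are convex, and
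\[
  \tfrac12\|\nabla\varphi(z)\|^2\geq\sigma\varphi(z)\quad\forall z\in\R^n.
\]
We set $\kappa(\varphi)\coloneqq\inf\{L/\sigma\mid\varphi\in\Pen_S(L,L,\sigma)\}$
and $\kopt(S)\coloneqq\inf_\varphi\kappa(\varphi)$.
\end{definition}

The two convexity conditions make $\nabla\varphi$ Lipschitz with modulus
$\max\{\ell,L\}$, and for $\ell=L$ they are equivalent to this property. The
next lemma is the classical \L{}ojasiewicz length estimate; see~\cite{KNS},
and~\cite{BCR} for a systematic use of the end point of the gradient flow.

\begin{lemma}\label{lem:flow}
If $\varphi\in\Pen_S(\ell,L,\sigma)$, there is a continuous mapping
$P:\R^n\to S$ such that
\[
  \tfrac\sigma2d_S(z)^2\leq\tfrac\sigma2\|z-P(z)\|^2\leq\varphi(z)
  \leq\tfrac L2d_S(z)^2\quad\forall z\in\R^n.
\]
In particular, $P$ is the identity on $S$, and $\sigma\leq L$.
\end{lemma}

\begin{proof}
The last inequality holds because $\varphi$ and $\nabla\varphi$ vanish on $S$
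and $Lj-\varphi$ is convex. Let $\Phi_\tau$ be the flow of $-\nabla\varphi$.
The PL inequality gives $\varphi(\Phi_\tau z)\leq e^{-2\sigma\tau}\varphi(z)$.
Along a trajectory outside $S$, it also gives
\[
  -\frac{d}{d\tau}\sqrt{2\varphi/\sigma}
  =\frac{\|\nabla\varphi\|^2}{\sqrt{2\sigma\varphi}}\geq\|\nabla\varphi\|.
\]
Hence the length of the trajectory after time $\tau$ is at most
$e^{-\sigma\tau}\sqrt{2\varphi(z)/\sigma}$. Thus $\Phi_\tau$ converges locally
uniformly as $\tau\to\infty$, and its limit $P$ has the stated properties.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that $S^\nu\to S$, $\sigma^\nu\to\sigma>0$ and
$\Pen_{S^\nu}(\ell,L,\sigma^\nu)\neq\emptyset$ for all $\nu$. Then
$\Pen_S(\ell,L,\sigma)\neq\emptyset$.
\end{lemma}

\begin{proof}
Take $\varphi^\nu\in\Pen_{S^\nu}(\ell,L,\sigma^\nu)$. The gradients are
equi-Lipschitz and bounded in norm by $\max\{\ell,L\}d_{S^\nu}$, and
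$\frac{\sigma^\nu}2d_{S^\nu}^2\leq\varphi^\nu\leq\frac L2d_{S^\nu}^2$. By the
Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly together
with its gradients. All the inequalities pass to the limit, whose zero set is
therefore $S$.
\end{proof}

\subsection{Gap Functions}

Penalties are most easily built as Moreau envelopes of nonsmooth functions.

\begin{definition}[Gap function]
A \emph{gap function} for $S$ is an lsc function $h:\R^n\to[0,\infty]$ such
that $h^{-1}(0)=S$ and $h+j$ is convex. It is an \emph{$\omega$-gap function},
where $\omega\geq0$, if
\begin{equation}\label{eq:gap}
  2h(w)\leq\omega\|v\|^2\quad\text{whenever } v\in\partial h(w).
\end{equation}
The infimum of all $\omega$ for which $S$ has an $\omega$-gap function is
denoted by $\omega(S)$.
\end{definition}

The number $\omega(S)$ is invariant under isometries. It is also invariant
under a dilation by $\alpha>0$, as one sees by passing to
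$\alpha^2h(\cdot/\alpha)$. Moreau envelopes are known to inherit inequalities
of PL type~\cite{LP}. We need the following exact form of this fact.

\begin{lemma}\label{lem:moreau}
Let $t\in(0,1)$ and $\omega\geq0$. A gap function $h$ for $S$
satisfies~\eqref{eq:gap} if and only if
\[
  \env_th\in\Pen_S\bigl(\tfrac1{1-t},\tfrac1t,\tfrac1{\omega+t}\bigr).
\]
Moreover, every member of this class is of the form $\env_th$ with $h$ a gap
function for $S$.
\end{lemma}

\begin{proof}
Put $g\coloneqq j+th=(1-t)j+t(h+j)$ and $\varphi\coloneqq\env_th$, so that
$g^*=j-t\varphi$. A proper lsc convex function $g$ is $(1-t)$-strongly convex
if and only if $g^*$ is finite and differentiable and $\frac1{1-t}j-g^*$ is
convex~\cite[Proposition~12.60]{RW}. Consequently, $h\mapsto\varphi$ is a
bijection from the proper lsc functions with $h+j$ convex onto the
differentiable functions with $\frac1tj-\varphi$ and $\varphi+\frac1{1-t}j$
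convex. It preserves the infimum and the set of minimizers.

Next, $w=\nabla g^*(z)=z-t\nabla\varphi(z)$ holds if and only if
$z\in\partial g(w)=w+t\partial h(w)$. Thus $(w,v)\mapsto w+tv$ is a bijection
from $\gph\partial h$ onto $\R^n$, and
\begin{equation}\label{eq:param}
  \nabla\varphi(w+tv)=v,\qquad\varphi(w+tv)=h(w)+\tfrac t2\|v\|^2.
\end{equation}
Therefore $2\varphi\leq(\omega+t)\|\nabla\varphi\|^2$ is equivalent
to~\eqref{eq:gap}.
\end{proof}

\begin{theorem}[Achievable constants]\label{thm:region}
The class $\Pen_S(\ell,L,\sigma)$ is nonempty if and only if
\begin{equation}\label{eq:region}
  \frac1\sigma\geq\frac{1+\omega(S)}L+\frac{\omega(S)}\ell.
\end{equation}
In particular, $\kopt(S)=1+2\omega(S)$, and this value is attained when it is
finite.
\end{theorem}

\begin{proof}
Both conditions imply $\sigma\leq L$, and both are unchanged when
$\ell,L,\sigma$ are multiplied by a common factor. We may thus assume that
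$L=1/t$, $\ell=1/(1-t)$ and $\sigma=1/(\omega+t)$ with $t\in(0,1)$ and
$\omega\geq0$. Then~\eqref{eq:region} reads $\omega\geq\omega(S)$. By
Lemma~\ref{lem:moreau}, the class is empty for $\omega<\omega(S)$ and nonempty
for $\omega>\omega(S)$. Lemma~\ref{lem:limit} covers the case of equality.
\end{proof}

\begin{corollary}\label{cor:tools}
The following hold:
\begin{enumerate}
\item For every $M>1+\omega(S)$, there is a continuous retraction
  $P:\R^n\to S$ with $\|z-P(z)\|^2\leq Md_S(z)^2$ for all $z$.
\item If $S^\nu\to S$, then $\omega(S)\leq\liminf_\nu\omega(S^\nu)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the class $\Pen_S(\ell,1,1/M)$ is nonempty for large $\ell$, and
Lemma~\ref{lem:flow} applies. Claim (ii) follows from Theorem~\ref{thm:region}
and Lemma~\ref{lem:limit}.
\end{proof}

\section{Lasry--Lions Double Envelope of a Closed Set}

For $\lambda>\mu>0$, the LL envelope of $\delta_S$ is
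$\env_{\lambda,\mu}\delta_S\coloneqq-\env_\mu(-\env_\lambda\delta_S)$. As
in~\cite{WTMP}, we put $\beta\coloneqq\mu/\lambda\in(0,1)$ and write
$\env_{\lambda,\mu}\delta_S=\frac1\lambda r_\beta^S$, where
\[
  r_\beta^S(z)=\sup_{z'}\bigl\{\tfrac12d_S(z')^2-\tfrac1{2\beta}\|z'-z\|^2\bigr\}.
\]
Let $\kLL(S)\coloneqq\inf_\beta\kappa(r^S_\beta)$. This number turns out to be
determined by
\[
  \theta(S)\coloneqq\inf\Bigl\{\frac{\|z-w\|}{d_S(z)}\Bigm|
  z\notin S,\ w\in\conv\Pi_S(z)\Bigr\}\in[0,1],
\]
which is the infimum outside $S$ of the norm of the generalized gradient of
$d_S$ used in~\cite{CCL}.

\begin{theorem}[Exact constants of the envelope]\label{thm:exact}
The function $r_\beta^S$ satisfies a PL inequality if and only if
$\theta\coloneqq\theta(S)>0$. In that case,
\[
  r^S_\beta\in\Pen_S\bigl(\tfrac1\beta,\tfrac1{1-\beta},
  \tfrac1{\theta^{-2}-\beta}\bigr),
\]
and its PL constant cannot be increased. Moreover,
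\begin{equation}\label{eq:kLL}
  1+\omega(S)\leq\theta^{-2}\qquad\text{and}\qquad
  \kLL(S)=\kappa(r^S_{1/2})=2\theta^{-2}-1.
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi\coloneqq(\delta_S+j)^*=j-\frac12d_S^2$, and let
$h\coloneqq\psi^*-j$ be the proximal hull of $\delta_S$. Then
$r_\beta^S=\env_{1-\beta}h$ by~\cite[Examples~1.46 and~11.26(c)]{RW}. We have
$h\leq\delta_S$ and $h(w)\geq\|w\|^2-\psi(w)-j(w)=\frac12d_S(w)^2$, so $h$ is a
gap function for $S$. Since $\psi(z)=\max_{p\in S}\{\langle z,p\rangle-j(p)\}$,
Danskin's theorem gives $\partial\psi(z)=\conv\Pi_S(z)$. Hence
\begin{equation}\label{eq:hull}
  \gph\partial h=\{(w,z-w)\mid z\in\R^n,\ w\in\conv\Pi_S(z)\}.
\end{equation}
For such a pair, the Fenchel--Young equality yields
$2h(w)=d_S(z)^2-\|z-w\|^2$. Thus~\eqref{eq:gap} holds if and only if
$\omega\geq\theta^{-2}-1$. Lemma~\ref{lem:moreau} with $t=1-\beta$ now proves
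the claims on the PL constant (values above $1/(1-\beta)$ being excluded by
Lemma~\ref{lem:flow}). The inequality in~\eqref{eq:kLL} also follows.

It remains to compute $\kLL(S)$ when $\theta>0$. If $S$ is convex, then
$\theta=1$ and $\kappa(r^S_{1/2})=1$. Otherwise, by Motzkin's theorem, some $z$
has two distinct projections $p,p'$. By~\eqref{eq:param} and~\eqref{eq:hull},
the gradients of $r^S_\beta$ at
\[
  p,\qquad\beta p+(1-\beta)z,\qquad\beta p'+(1-\beta)z
\]
are $0$, $z-p$ and $z-p'$. The Lipschitz modulus of $\nabla r^S_\beta$ is
therefore exactly $\max\{\frac1\beta,\frac1{1-\beta}\}$, and
\[
  \kappa(r^S_\beta)=\frac{\theta^{-2}-\beta}{\min\{\beta,1-\beta\}}.
\]
This expression is minimized at $\beta=1/2$.
\end{proof}

The envelope is thus optimal precisely when $1+\omega(S)=\theta(S)^{-2}$. If
this holds with finite values, every $r_\beta^S$ gives equality
in~\eqref{eq:region}: no penalty with the same curvature bounds has a larger PL
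constant. We now prove a reverse estimate. It shows that the existence of one
well-conditioned penalty forces the envelope to be well conditioned too.

\begin{theorem}[Comparison with the best penalty]\label{thm:compare}
If $\omega(S)<\infty$, then
\[
  \theta(S)\geq\frac{1-\omega(S)}{1+\omega(S)}.
\]
Consequently, \eqref{eq:main} holds whenever $\kopt(S)<3$.
\end{theorem}

\begin{proof}
Let $z\notin S$ and $w\in\conv\Pi_S(z)$. After a translation and a dilation, we
have $z=0$ and $d_S(0)=1$. Then $w=\sum_i\alpha_ip_i$ is a convex combination
of unit vectors $p_i\in S$. Fix $M>1+\omega(S)$, and take $P$ from
Corollary~\ref{cor:tools}(i). Since $\|P\|\geq1$ everywhere, the mapping
$x\mapsto-P(x)/\|P(x)\|$ is continuous. By Brouwer's theorem, it has a fixed
point $x$ in the closed unit ball. This point satisfies $\|x\|=1$ and
$\|x-P(x)\|=1+\|P(x)\|\geq2$. On the other hand,
\[
  d_S(x)^2\leq\sum_i\alpha_i\|x-p_i\|^2=2-2\langle x,w\rangle\leq2+2\|w\|.
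\]
Hence $4\leq M(2+2\|w\|)$, that is, $\|w\|\geq2/M-1$. Letting
$M\searrow1+\omega(S)$ proves the first claim. Substituting
$\omega=(\kopt-1)/2$ and using~\eqref{eq:kLL} gives~\eqref{eq:main}.
\end{proof}

Neither the bound nor the threshold can be improved, even in the plane.

\begin{theorem}[Circular arcs]\label{thm:arcs}
For $\vartheta\in[0,1)$, the arc
$A_\vartheta\coloneqq\{w\in\R^2\mid\|w\|=1,\ w_1\geq\vartheta\}$ satisfies
\[
  \theta(A_\vartheta)=\vartheta\qquad\text{and}\qquad
  \omega(A_\vartheta)=\frac{1-\vartheta}{1+\vartheta}.
\]
Thus the upper bound in~\eqref{eq:main} is attained for every value of $\kopt$
in $(1,3)$, and the semicircle $A_0$ has $\kopt=3$ and $\kLL=\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:arcs}.
\end{proof}

By~\eqref{eq:param} and~\eqref{eq:hull}, the center of the semicircle is an
infeasible stationary point of each of its LL envelopes. Nevertheless, the
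semicircle has a penalty that is as well conditioned as the best one for $D$.

\section{Disjunctive and Rank Constraints}

We now turn to sets for which the envelope is optimal. The following class is
a conic version of the ortho-disjunctive sets of~\cite{BCH}.

\begin{definition}[Coordinate cone]
The set $S$ is a \emph{coordinate cone} if every diagonal matrix with
nonnegative entries maps $S$ into itself. A point $z\notin S$ is
\emph{minimally infeasible} if $z_I\in S$ for all $I\subsetneq\supp z$. The
\emph{order} of $S$ is the largest size of the support of such a point.
\end{definition}

\begin{example}
The set $D^p$ has order $2$. The same is true of the switching constraint
$z_1z_2=0$, of the vanishing constraint $z_1\geq0$, $z_1z_2\leq0$, and of the
constraint $\min\{z_1,z_2\}\leq0$. Any system of such constraints has order at
most $2$, even if a variable occurs in arbitrarily many of them.
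\end{example}

\begin{theorem}[Coordinate cones]\label{thm:coordinate}
Let $S$ be a coordinate cone of order $k\geq2$. The following hold:
\begin{enumerate}
\item $2k-1\leq\kopt(S)\leq\kLL(S)\leq k^2+k-1$.
\item If $k=2$, then $\kopt(S)=\kLL(S)=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.} After changing signs of coordinates, there is a minimally
infeasible point in $\R^n_+$ whose support $I$ has size $k$. Let
$O\coloneqq\{x\in\R^n_+\mid\supp x\subseteq I\}$. Then $S\cap O$ is the
relative boundary of $O$. The projection $\Pi_O$ only replaces coordinates by
zero, so it maps $S$ into $S\cap O$. Fix $M>1+\omega(S)$, take $P$ from
Corollary~\ref{cor:tools}(i), and put $Q\coloneqq\Pi_O\circ P$. The mapping $Q$
has a zero $x$ on the unit simplex of $O$, since otherwise $Q/\sum_iQ_i$ would
retract this simplex onto its boundary. As $\Pi_O$ is nonexpansive,
\[
  \|x\|^2=\|\Pi_O(x)-\Pi_O(P(x))\|^2\leq Md_S(x)^2
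  \leq M\min_{i\in I}x_i^2\leq\tfrac Mk\|x\|^2.
\]
Hence $1+\omega(S)\geq k$, that is, $\kopt(S)\geq2k-1$.

\emph{Reduction to covers.} Fix $z\notin S$. Call $I\subseteq\supp z$ an
\emph{edge} if $z_I$ is minimally infeasible, and call $J\subseteq\supp z$ a
\emph{cover} if it meets every edge. Edges have at most $k$ elements, and $J$
is a cover if and only if $z-z_J\in S$. If $p\in S$ and
$I=\{i\mid p_iz_i>0\}$, then $z_I\in S$, and $z_I$ is strictly closer to $z$
than $p$ is, unless $p=z_I$. Therefore, $\Pi_S(z)$ consists of the points
$z-z_J$, where $J$ is a cover of minimum weight
$\sum_{i\in J}z_i^2=d_S(z)^2$.

A point $w\in\conv\Pi_S(z)$ is thus the mean of $z-z_J$ for some random
minimum-weight cover $J$. With $c_i\coloneqq\Prob(i\in J)$, we have
$\|z-w\|^2=\sum_ic_i^2z_i^2$. Suppose that we can construct a random cover $J'$
such that
\begin{equation}\label{eq:cover}
  \Prob(i\in J')\leq Bc_i^2\quad\text{for all }i.
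\end{equation}
Its expected weight is at least $d_S(z)^2$, so $d_S(z)^2\leq B\|z-w\|^2$. If
$B$ does not depend on $z$ and $w$, then $\kLL(S)\leq2B-1$ by~\eqref{eq:kLL}.

\emph{Upper bound in (i).} Draw $k+1$ independent copies of $J$, and let $J'$
consist of the indices that occur in at least two of them. Each edge meets all
the copies and has at most $k$ elements, so it meets $J'$. A union bound
gives~\eqref{eq:cover} with $B=\binom{k+1}2$.

\emph{Upper bound in (ii).} We use an exchange in the spirit of~\cite{NT}. Let
$U$ be uniform on $[0,\frac12]$ and independent of $J$, and set
\[
  J'\coloneqq\{i\in J\mid c_i\geq U\}\cup\{i\mid c_i>1-U\}.
\]
An edge $\{i\}$ has $c_i=1$, so it meets $J'$. An edge $\{i,i'\}$ has
$c_i+c_{i'}\geq1$. If, say, $i\in J$, then either $c_i\geq U$ or $c_{i'}>1-U$.
Thus $J'$ is a cover. For $c_i\leq\frac12$, we have $\Prob(i\in J')=2c_i^2$.
For $c_i>\frac12$, we have
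\[
  \Prob(i\in J')=c_i+(1-c_i)(2c_i-1)\leq2c_i^2.
\]
This is~\eqref{eq:cover} with $B=2$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:exact} and~\ref{thm:coordinate}, the best PL constant of
$r_\beta^D$ is $1/(2-\beta)$. The constant
$\min\{\frac1{1-\beta},\frac{1-\beta}{\beta(2-\beta)}\}$ stated
in~\cite[Proposition~3.6]{WTMP} agrees with it at $\beta=1/2$ and is smaller
for $\beta>1/2$. For $\beta<1/2$ it is too large and must be replaced by
$1/(2-\beta)$. Indeed, at $z=(1,1)$ one has $r^D_\beta(z)=(2-\beta)^{-1}$ and
$\frac12\|\nabla r^D_\beta(z)\|^2=(2-\beta)^{-2}$.
\end{remark}

The lower bound $2k-1$ is also exact for the usual constraints of higher order,
and it extends to matrices.

\begin{theorem}[Vertical CCs, sparsity and rank]\label{thm:rank}
The following hold:
\begin{enumerate}
\item If $S=\{z\in\R^m\mid\min_iz_i=0\}$ with $m\geq2$, then
  $\kopt(S)=\kLL(S)=2m-1$.
\item If $S$ consists of the vectors in $\R^n$ with at most $s$ nonzero
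  entries, where $1\leq s<n$, then $\kopt(S)=\kLL(S)=2s+1$.
\item If $S$ consists of the $n_1\times n_2$ matrices of rank at most $s$,
  where $1\leq s<\min\{n_1,n_2\}$, then $\kopt(S)=\kLL(S)=2s+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $k=m$ in (i), and $k=s+1$ in (ii) and (iii). Fix
$z\notin S$ and put $d\coloneqq d_S(z)$. It suffices to find $u$ such that
\[
  \|u\|^2\leq kd^2\qquad\text{and}\qquad
  \langle z-p,u\rangle=d^2\quad\forall p\in\Pi_S(z).
\]
Indeed, every $w\in\conv\Pi_S(z)$ then has $\|z-w\|\geq d/\sqrt k$, and
\eqref{eq:kLL} gives $\kLL(S)\leq2k-1$.

In (i), if all $z_i>0$, a projection replaces a smallest coordinate by zero,
and we take $u=(d,\dots,d)$. Otherwise, the positive part $p$ of $z$ is its
only projection, and we take $u=z-p$. In (iii), let
$\varsigma_1\geq\varsigma_2\geq\cdots$ be the singular values of $z$. By the
Eckart--Young theorem, the projections are the truncations to $s$ terms of the
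singular value decompositions of $z$. Let $u$ be the sum of all the terms with
singular value at most $\varsigma_{s+1}$. This matrix does not depend on the
decomposition, so $\langle z-p,u\rangle=\sum_{i>s}\varsigma_i^2=d^2$ for every
projection $p$. Also, $\|u\|^2\leq d^2+s\varsigma_{s+1}^2\leq kd^2$. The same
argument applies to (ii), with the numbers $|z_i|$ in place of the singular
values.

\emph{Lower bounds.} The sets in (i) and (ii) are coordinate cones of order
$k$, so Theorem~\ref{thm:coordinate} applies. In (iii), let $O$ be the space of
matrices supported on the leading $k\times k$ block, so that $\Pi_O$ maps $S$
into $S\cap O$. Take $M$ and $P$ as in Corollary~\ref{cor:tools}(i), and put
$Q\coloneqq\Pi_O\circ P$. Suppose that $Q$ has no zero on the unit sphere of
$O$. Then $-Q/\|Q\|$ maps this sphere into its intersection with $S$. It is not
surjective, hence has degree zero, and so has a fixed point $x$. But then
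$x\in S\cap O$, which gives $Q(x)=x$ and the contradiction $x=-x$. Thus
$Q(x)=0$ for some $x\in O$ with $\|x\|=1$, and
\[
  1=\|x-Q(x)\|^2\leq Md_S(x)^2=M\varsigma_k(x)^2\leq M/k.
\]
Hence $1+\omega(S)\geq k$.
\end{proof}

\section{Conic Complementarity and Monotone Graphs}

Given a closed convex cone $K\subseteq\R^m$ with dual cone $K^*$, let
\[
  D_K\coloneqq\{(a,b)\in K\times K^*\mid\langle a,b\rangle=0\}.
\]
Up to the sign of $b$, this is the graph of the maximal monotone operator
$N_K$. By Minty's theorem~\cite[Section~12.B]{RW}, the isometry
$(a,b)\mapsto(a+b,a-b)/\sqrt2$ identifies the graphs of maximal monotone
operators on $\R^m$ with the graphs of $1$-Lipschitz mappings $\R^m\to\R^m$.
We therefore work with Lipschitz graphs.

\subsection{Optimal Penalties}

For $\Lambda=1$, the gap function in the next proof is, in Minty's coordinates,
the Fitzpatrick function~\cite{Fitz} minus the duality pairing.

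\begin{proposition}\label{prop:lip}
If $G:\R^{n_1}\to\R^{n_2}$ is $\Lambda$-Lipschitz with $\Lambda>0$, then
$\kopt(\gph G)\leq1+2\Lambda^2$.
\end{proposition}

\begin{proof}
Define
\[
  h(x,y)\coloneqq\tfrac12\sup_u\bigl\{\Lambda^{-2}\|y-G(u)\|^2-\|x-u\|^2\bigr\}.
\]
This function vanishes on $\gph G$, and the choice $u=x$ shows that it is
positive elsewhere. The function $h(x,y)+j(x)-\Lambda^{-2}j(y)$ is a supremum
of affine functions. Hence $h$ is a gap function, and for
$(v_x,v_y)\in\partial h(x,y)$,
\[
  0=h(x,G(x))\geq h(x,y)+\langle v_y,G(x)-y\rangle
  +\tfrac1{2\Lambda^2}\|G(x)-y\|^2\geq h(x,y)-\tfrac{\Lambda^2}2\|v_y\|^2.
\]
Thus $\omega(\gph G)\leq\Lambda^2$, and Theorem~\ref{thm:region} applies.
\end{proof}

\begin{theorem}[Conic CCs and variational inequalities]\label{thm:conic}
The following hold:
\begin{enumerate}
\item $\kopt(\gph T)\leq3$ for every maximal monotone operator $T$ on $\R^m$.
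\item $\kopt(\gph N_C)=3$ for every nonempty closed convex set $C$ that is not
  affine.
\item If $K$ is not a subspace, then $\kopt(D_K)=3$, and this value is attained
  by
  \begin{equation}\label{eq:phiK}
    \varphi_K(a,b)\coloneqq\min_{a'\in K,\ b'\in K^*}
    \bigl\{\langle a',b'\rangle+\|a'-a\|^2+\|b'-b\|^2\bigr\}.
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (i) is Proposition~\ref{prop:lip} with $\Lambda=1$.

For (ii), choose a point in the relative interior of $C$, and let $\bar x$ be a
point of the relative boundary nearest to it. Then $C$ contains a ball of its
affine hull that has $\bar x$ on the boundary. The tangent cone $H$ to $C$ at
$\bar x$ is therefore a half-space of the subspace parallel to $C$. In suitable
orthonormal coordinates, $H=\R_+\times\R^l\times\{0\}$, and $\gph N_H$ is a
coordinate cone of order $2$. The sets $C^\nu\coloneqq\nu(C-\bar x)$ converge
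to $H$. By Attouch's theorem~\cite[Theorem~12.35]{RW},
\[
  \nu\bigl(\gph N_C-(\bar x,0)\bigr)=\gph N_{C^\nu}\to\gph N_H.
\]
Since $\omega$ is invariant under translations and dilations,
Corollary~\ref{cor:tools}(ii) and Theorem~\ref{thm:coordinate} give
$\omega(\gph N_C)\geq\omega(\gph N_H)=1$. Together with (i), this proves (ii)
and the first part of (iii).

Finally, $\varphi_K=\env_{1/2}h$ with
$h(a,b)\coloneqq\langle a,b\rangle+\delta_{K\times K^*}(a,b)$. This is a gap
function for $D_K$, since $h+j=\frac12\|a+b\|^2+\delta_{K\times K^*}$. Its
subgradients have the form $v=(b-\tilde b,a-\tilde a)$, where $\tilde a\in K$,
$\tilde b\in K^*$ and
$\langle a,\tilde b\rangle=\langle\tilde a,b\rangle=0$. Hence
\[
  \tfrac12\|v\|^2\geq\langle b-\tilde b,a-\tilde a\rangle
  =\langle a,b\rangle+\langle\tilde a,\tilde b\rangle\geq h(a,b).
\]
Lemma~\ref{lem:moreau} yields $\varphi_K\in\Pen_{D_K}(2,2,\frac23)$.
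\end{proof}

\begin{remark}
The objective in~\eqref{eq:phiK} is a quadratic whose Hessian has eigenvalues
$1$ and $3$. The projected gradient method thus evaluates $\varphi_K$ and its
gradient at a linear rate independent of $K$, using only projections onto $K$
and $K^*$. For $K=\R_+$, the function $h$ above is the proximal hull of
$\delta_D$, because each $z\in\R^2_+$ is a convex combination of $(z_1+z_2,0)$
and $(0,z_1+z_2)$. So $\varphi_K$ extends the penalty $r^D_{1/2}$
of~\cite{WTMP} to arbitrary cones with the same constants.
\end{remark}

\subsection{Worst Case of the Envelope}

Conic CCs have the same value of $\kopt$ as the semicircle, so
Theorem~\ref{thm:compare} gives no information on their envelopes. The graph
structure, however, rules out the behavior of the semicircle.

\begin{theorem}[Lipschitz graphs]\label{thm:graph}
Let $0<\Lambda\leq\sqrt3$ and $\eta\coloneqq\sqrt{1+\Lambda^2}$. Every
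$\Lambda$-Lipschitz mapping $G:\R^{n_1}\to\R^{n_2}$ satisfies
\[
  \theta(\gph G)\geq\frac1\eta\sin\frac{\pi\eta}2,
\]
and equality holds for some $\Lambda$-Lipschitz mapping $G:\R\to\R^2$. In
particular, the LL envelopes of all graphs with Lipschitz constant less than
$\sqrt3$ satisfy a PL inequality, and this fails at $\sqrt3$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{corollary}[Monotone graphs]\label{cor:monotone}
Every maximal monotone operator $T$ on $\R^m$ satisfies
\[
  \kLL(\gph T)\leq\frac4{\sin^2(\pi/\sqrt2)}-1.
\]
For each $m\geq2$, equality holds for some $T$. The envelope is not an optimal
penalty for the graph of such an operator.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:graph} for $\Lambda=1$ with~\eqref{eq:kLL} and Minty's
theorem. If $G:\R\to\R^2$ is extremal, then the $1$-Lipschitz mapping
$x\mapsto(G(x_1),0,\dots,0)$ of $\R^m$ into itself has a graph with the same
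value of $\theta$. The last claim follows from Theorem~\ref{thm:conic}(i).
\end{proof}

\section{Conclusion}

The curvature bounds and PL constants of all penalties for a closed set are
described by the single inequality~\eqref{eq:region}. The LL envelope is
optimal for ordinary and vertical CCs, for all pairwise sign constraints, and
for sparsity and rank. For a general set, its loss is controlled
by~\eqref{eq:main} up to the sharp threshold $\kopt=3$, which is also the value
shared by all nontrivial conic CCs. These statements concern the penalty
itself; the conditioning of a subproblem for~\eqref{eq:problem} also depends on
$f$ and $F$. Two questions are left open:
(i) the worst value of $\kLL$ among the sets $D_K$, which lies between $3$ and
the constant of Corollary~\ref{cor:monotone};
(ii) the worst values of $\kopt$ and $\kLL$ among coordinate cones of order
$k\geq3$.

\appendix

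\section{\texorpdfstring{Proof of Theorem~\ref{thm:arcs}}{Proof of the theorem on arcs}}
\label{app:arcs}

The origin and the midpoint $(\vartheta,0)$ of the two ends of the arc show
that $\theta(A_\vartheta)\leq\vartheta$. It suffices to prove
\begin{equation}\label{eq:arcgoal}
  \omega(A_\vartheta)\leq\frac{1-\vartheta}{1+\vartheta}.
\end{equation}
Indeed, Theorem~\ref{thm:compare} then gives
\[
  \vartheta\geq\theta(A_\vartheta)
  \geq\frac{1-\omega(A_\vartheta)}{1+\omega(A_\vartheta)}\geq\vartheta,
\]
so equality holds throughout. By Corollary~\ref{cor:tools}(ii), we may assume
$\vartheta>0$ when proving~\eqref{eq:arcgoal}.

\emph{The gap function.} On
$E\coloneqq\{w\in\R^2\mid\|w\|\leq1,\ w_1\geq\vartheta\}$, consider the
nonnegative concave functions
\[
  q(w)\coloneqq1-\|w\|,\qquad\tau(w)\coloneqq w_1-\vartheta,\qquad
  g(w)\coloneqq\min_{a\in[0,1]}\bigl\{(1-a)^2q(w)+a^2\tau(w)\bigr\}.
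\]
Set $h\coloneqq\frac12-g-j$ on $E$, and $h\coloneqq\infty$ elsewhere. Then $h$
is lsc and $h+j$ is convex. On $A_\vartheta$ we have $q=g=0$, hence $h=0$. At
any other point of $E$ we have $q>0$, and
\[
  s\coloneqq q+\tau=1-\vartheta-(\|w\|-w_1)\in(0,1-\vartheta].
\]
The minimum defining $g$ is attained at $a=q/s\in(0,1]$, and
$g=q\tau/s=q(1-a)$. Since $\frac12-j=q-\frac12q^2$, we obtain
\begin{equation}\label{eq:harc}
  0<2h(w)=2aq-q^2=a^2s(2-s)\leq a^2(1-\vartheta^2).
\end{equation}
Thus $h$ is a gap function for $A_\vartheta$.

\emph{Its subgradients.} Let $w\in E$ with $q(w)>0$, and let
$v\in\partial h(w)$. Since $w\neq0$ and $s>0$, the expression
$\frac12-q\tau/s-j$ is smooth in a neighborhood of $w$ in $\R^2$. Moreover,
$N_E(w)\subseteq-\R_+e_1$, where $e_1=(1,0)$. Differentiation gives
\[
  v=-b\frac w{\|w\|}-ce_1,\qquad\text{where}\quad
  b\coloneqq\|w\|-(1-a)^2=a(2-s-a)\quad\text{and}\quad c\geq a^2.
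\]
The two expressions for $b$ show that $0\leq b\leq\|w\|$. As $w_1>0$, replacing
$c$ by $a^2$ does not increase $\|v\|$. Therefore,
\begin{align*}
  \|v\|^2&\geq(b+a^2)^2-2a^2b\Bigl(1-\frac{w_1}{\|w\|}\Bigr)\\
  &\geq a^2(2-s)^2-2a^2(1-\vartheta-s)\\
  &=a^2\bigl(2+2\vartheta-s(2-s)\bigr)\geq a^2(1+\vartheta)^2.
\end{align*}
Together with~\eqref{eq:harc}, this gives
$2h(w)\leq\frac{1-\vartheta}{1+\vartheta}\|v\|^2$. The same inequality is
trivial on $A_\vartheta$, and~\eqref{eq:arcgoal} follows. \qed

\section{\texorpdfstring{Proof of Theorem~\ref{thm:graph}}{Proof of the theorem on Lipschitz graphs}}
\label{app:graph}

Put $s_*\coloneqq\Lambda/\eta<1$. For $|s|\leq s_*$, define
\[
  \rho_0(s)\coloneqq\tfrac12\log(1-s^2)\qquad\text{and}\qquad
  \xi_0(s)\coloneqq\frac{\sqrt{\Lambda^2-\eta^2s^2}}{1-s^2}.
\]
These functions satisfy
\begin{equation}\label{eq:speed}
  \rho_0'(s)^2+\xi_0(s)^2=\frac{\Lambda^2}{1-s^2}.
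\end{equation}
Moreover, the substitution $s=s_*\sin t$ gives
\begin{equation}\label{eq:angle}
  \alpha\coloneqq\int_0^{s_*}\xi_0
  =\Lambda s_*\int_0^{\pi/2}\frac{\cos^2t}{1-s_*^2\sin^2t}\,dt
  =\frac{\pi\Lambda}{2s_*}\Bigl(1-\sqrt{1-s_*^2}\Bigr)=\frac\pi2(\eta-1).
\end{equation}
Note that $\alpha\leq\pi/2$ and $\cos\alpha=\sin(\pi\eta/2)$.

\emph{Lower bound.} Translations and dilations preserve the class of
$\Lambda$-Lipschitz graphs. It thus suffices to consider the point $z=0$, at
distance $1$ from $S=\gph G$, so that
\begin{equation}\label{eq:outside}
  \|u\|^2+\|G(u)\|^2\geq1\quad\forall u\in\R^{n_1}.
\end{equation}
Let $e\coloneqq G(0)/\|G(0)\|$. We claim that every $(x,y)\in\Pi_S(0)$
satisfies
\begin{equation}\label{eq:claim}
  \langle y,e\rangle\geq\eta^{-1}\cos\alpha.
\end{equation}
This inequality passes to $\conv\Pi_S(0)$, and hence implies the lower bound on
$\theta(S)$.

If $x=0$, then $y=e$ and the claim is clear. Let $\bar s\coloneqq\|x\|>0$.
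Taking $u=(1-\epsilon)x$ in~\eqref{eq:outside} yields
\[
  1\leq(1-\epsilon)^2\|x\|^2+(\|y\|+\epsilon\Lambda\|x\|)^2.
\]
Since $\|x\|^2+\|y\|^2=1$, the terms of first order in $\epsilon>0$ give
$\|x\|\leq\Lambda\|y\|$. Thus $\bar s\leq s_*$ and $\|y\|\geq1/\eta$. It
remains to show that the angle between $e$ and $y$ is at most $\alpha$.

For $s\in[0,\bar s]$, let $\gamma(s)\coloneqq G(sx/\bar s)$ and
$\rho(s)\coloneqq\log\|\gamma(s)\|$. By~\eqref{eq:outside}, the function
$\rho-\rho_0$ is nonnegative and Lipschitz, and it vanishes at $\bar s$. Let
$\xi$ be the speed of the spherical curve $\gamma/\|\gamma\|$, which joins $e$
to $y/\|y\|$. Almost everywhere,
\[
  (\rho')^2+\xi^2=\frac{\|\gamma'\|^2}{\|\gamma\|^2}
  \leq\frac{\Lambda^2}{1-s^2}=(\rho_0')^2+\xi_0^2.
\]
The Cauchy--Schwarz inequality then gives
$\rho'\rho_0'+\xi\xi_0\leq(\rho_0')^2+\xi_0^2$, that is,
\[
  \xi-\xi_0\leq\zeta\,(\rho-\rho_0)',\qquad\text{where}\quad
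  \zeta(s)\coloneqq-\frac{\rho_0'(s)}{\xi_0(s)}
  =\frac s{\sqrt{\Lambda^2-\eta^2s^2}}.
\]
The function $\zeta$ is increasing on $[0,s_*)$, and $\zeta(0)=0$. Integrating
by parts up to $b<\bar s$, we obtain
\[
  \int_0^b(\xi-\xi_0)\leq\zeta(b)(\rho-\rho_0)(b)-\int_0^b\zeta'\,(\rho-\rho_0)
  \leq\zeta(b)(\rho-\rho_0)(b).
\]
As $b\nearrow\bar s$, we have $\zeta(b)=O((\bar s-b)^{-1/2})$ and
$(\rho-\rho_0)(b)=O(\bar s-b)$, so the right-hand side tends to zero. The
spherical curve therefore has length at most $\int_0^{\bar s}\xi_0\leq\alpha$.
This proves~\eqref{eq:claim}.

\emph{Equality.} Let $\Xi(s)\coloneqq\int_0^s\xi_0$, and define
\[
  G(s)\coloneqq\sqrt{1-s^2}\,\bigl(\cos\Xi(s),\sin\Xi(s)\bigr)
  \quad\text{for }|s|\leq s_*.
\]
Extend $G$ continuously by constants for $s>s_*$ and for $s<-s_*$.
By~\eqref{eq:speed}, we have $\|G'\|=\Lambda$ on $(-s_*,s_*)$, so $G$ is
$\Lambda$-Lipschitz. Its graph lies on the unit sphere for $|s|\leq s_*$, and
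outside the unit ball otherwise. By~\eqref{eq:angle}, the two points
\[
  \bigl(\pm s_*,\ \eta^{-1}\cos\alpha,\ \pm\eta^{-1}\sin\alpha\bigr)
\]
are projections of the origin onto the graph. Their midpoint has norm
$\eta^{-1}\cos\alpha$, so $\theta(\gph G)\leq\eta^{-1}\sin(\pi\eta/2)$.

Finally, this value is positive for $\Lambda<\sqrt3$ and zero for
$\Lambda=\sqrt3$. The last assertion of the theorem follows from
Theorem~\ref{thm:exact}. \qed

\end{document}
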